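\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\E}{{\sf E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lo}{\underline s}
\newcommand{\hi}{\bar s}

\title{First-Price Auctions under Own-Value Projection:\\
Symmetric Equilibrium, Rent Recovery, and a Missing Benchmark}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:} Lu and Zhang (2026) design contingent payments for buyers who believe that each rival has exactly their own value with probability $\alpha$. We ask what an ordinary first-price auction earns from the same buyers.

\noindent\textbf{Methodology/results:} There are $m$ risk-neutral buyers with correct strategy conjectures and no reserve. Private values are i.i.d.\ from an atomless law supported on a bounded interval. The auction has exactly one symmetric subjective equilibrium. It is mixed and inefficient, yet earns strictly more than second price. With $m=4$ and $\alpha=1/2$, the gain exceeds 60\% of the second-price information rent for every such value law, and no guarantee above 62.5\% is possible. For fixed $\alpha$ and growing $m$, the worst-case unrecovered share is $m^{-\alpha+o(1)}$. For a fixed market with a continuous positive density, the gain is asymptotic to an explicit multiple of $\sqrt\alpha$ as $\alpha\to0$.

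\noindent\textbf{Managerial implications:} At the figures Lu and Zhang report for their base economy, first price earns at least \$21.60, whereas their optimal rule on ten equal-probability bands earns \$20.91. A contingent payment rule should be tested against first price before it is adopted.

\medskip\noindent\textbf{Keywords:} auctions; projection; subjective beliefs; mixed equilibrium; distribution-free guarantees
\end{abstract}

\section{Introduction}\label{sec:intro}
A buyer who expects rivals to share her taste overestimates the chance of a close contest. An operator can respond with a payment rule built around that mistake. It can also run a pay-your-bid auction and let the fear of a close contest raise the bids. The value of the first option depends on how well the second performs.

Lu and Zhang (2026) develop the first option. In their projection model, a buyer thinks each rival has exactly her value with probability $\alpha$. Their optimal rule on a published partition charges the winner her band's floor, with a discount when all reports fall in one band. They stress that formats should be compared under the same beliefs. However, the atom at the buyer's own value defeats the usual monotone analysis of first price, so their first-price comparison uses a different, smooth belief law. Under the projection law itself, their conventional benchmark is second price. This paper supplies the missing comparison.

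The obstacle is that no pure strategy works. If a value always submitted one bid, its holder would expect ties there and would bid slightly more. A continuum of values must therefore randomize, over overlapping sets, and each value faces a different perceived bid distribution. We obtain three groups of results.

\textit{First, we prove existence and uniqueness of a symmetric equilibrium.} The value law need only be atomless with a bounded interval as its support. The main tool is a nonlocal version of the envelope formula. It involves only the buyers' surplus function, and it obeys a comparison principle.

\textit{Second, we bound receipts uniformly over those value laws.} First price always earns more than second price. Measure the gain as a share of the rent that second price leaves to the winner. At $m=4$ and $\alpha=1/2$, the worst-case share lies between 60.4\% and 62.5\%. For $m\le4$ and $\alpha\ge2/3$ we find it exactly. As $m$ grows with $\alpha$ fixed, the worst-case unrecovered share decays polynomially, and the exponent equals the projection intensity.

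\textit{Third, we show that weak projection has a disproportionate effect.} For a fixed market with a continuous positive density, the gain is of order $\sqrt\alpha$, with an explicit constant. Misallocation costs only $O(\alpha\log(1/\alpha))$.

In the base economy of Lu and Zhang, the rule on ten equal-probability bands is \$4.07 ahead of second price. Our guarantee places it behind first price under the beliefs for which it was designed. The guarantee does not settle the comparison with their two better ten-band partitions.

\subsection{Related Literature and Positioning}
Breitmoser (2019) is the closest antecedent. He introduces type projection, in which a player assigns positive probability to opponents having her own type, and shows that it produces randomization and overbidding in first-price auctions. Those two phenomena are his findings. We use the rival-by-rival specification of Lu and Zhang, with a general value law and bid distributions whose shape changes with the value. Our contributions are uniqueness in that setting, the distribution-free guarantees, and the two asymptotic laws.

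Gagnon-Bartsch et al.\ (2021) rank first price above second price under another model of projection, in which each buyer plays an equilibrium of the game she perceives. The classical ranking for affiliated values is due to Milgrom and Weber (1982). Both rest on increasing pure strategies, as does Proposition~6 of Lu and Zhang (2026). Fang and Morris (2006) obtain mixed and inefficient first-price equilibria with discrete values and signals about rivals.

Govindan and Wilson (2010) prove existence for private values with a positive continuous joint density. Maskin and Riley (2003) and McAdams (2007) prove uniqueness results under independence and under affiliation, respectively. Those settings exclude a belief atom that moves with the buyer's value. Our proofs adapt three established devices: the ratio argument for concave operators (Krasnosel'skii 1964), the quadratic uniqueness argument for Skorokhod reflection (Tanaka 1979), and test functions for monotone schemes (Barles and Souganidis 1991).

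\textbf{Roadmap.} Section~\ref{sec:model} sets out the model and Section~\ref{sec:eq} solves it. Section~\ref{sec:rev} studies receipts, Section~\ref{sec:compare} compares first price with contingent rules, and Section~\ref{sec:end} concludes. The appendix contains every proof.

\textbf{Notation.} We write $k=m-1$, $a=\alpha/(1-\alpha)$ and $z_+=\max\{z,0\}$. The two highest values are $S_{(1)}\ge S_{(2)}$.

\section{Environment and Equilibrium}\label{sec:model}
One object is sold to $m\ge2$ risk-neutral buyers. Private values are independent draws from a continuous distribution function $G$ with support $[\lo,\hi]\subset(0,\infty)$. These assumptions hold throughout. Bids are nonnegative reals. The highest bidder wins and pays her bid, ties are broken uniformly, and there is no reserve.

\noindent\textbf{Beliefs.} Fix $\alpha\in(0,1)$. As in Section~4.2 of Lu and Zhang (2026), a buyer of value $s$ treats rival values as independent draws from
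\[
\widehat G(s'\mid s)=\alpha\mathbf 1(s'\ge s)+(1-\alpha)G(s').
\]

\noindent\textbf{Strategies.} A symmetric strategy is a measurable family of bid distribution functions $H_s$. Buyers randomize independently. The objective distribution of one bid is $H=\int H_s\dd G(s)$. A value-$s$ buyer who conjectures the strategy correctly expects rival bids to be independent draws from $\alpha H_s+(1-\alpha)H$.

\begin{defi}[Symmetric subjective equilibrium]
The strategy $(H_s)$ is an \emph{equilibrium} if, for every $s\in[\lo,\hi]$, $H_s$-almost every bid maximizes the payoff of value $s$ under that expectation.
\end{defi}

\noindent\textbf{Receipts and rent.} Let $\Pi^{FPA}$ be equilibrium receipts under the objective law. Truthful bidding in a second-price auction is dominant and yields $\Pi^{SPA}=\E[S_{(2)}]$. The rational interim rent is $V(s)=\int_{\lo}^sG(t)^k\dd t$. The two formats fall short of efficient surplus by
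\begin{equation}\label{eq:short}
\begin{aligned}
\Delta_\alpha&:=\E[S_{(1)}]-\Pi^{FPA},\\
\Delta_0&:=\E[S_{(1)}]-\Pi^{SPA}=m\int V\dd G=m\int_{\lo}^{\hi}G^k(1-G)\dd s .
\end{aligned}
\end{equation}
First price thus \emph{recovers} the share $1-\Delta_\alpha/\Delta_0$ of the information rent. The shortfall $\Delta_\alpha$ includes both buyer surplus and misallocation.

\section{Equilibrium Bidding}\label{sec:eq}
\subsection{Reduction to the Aggregate Bid Distribution}
Call a continuous distribution function $H$ \emph{admissible} if $H(\lo)=0$ and $H\ge G$. For admissible $H$, real $\sigma$ and $s>\lo$, define
\begin{equation}\label{eq:UC}
U(\sigma):=\max_{b\ge0}\,(\sigma-b)H(b)^k,\qquad
C_s(b):=\begin{cases}\bigl(U(s)/(s-b)\bigr)^{1/k},&b<s,\\ +\infty,&b\ge s.\end{cases}
\end{equation}
The \emph{surplus function} $U$ is what an unbiased buyer could earn against $H$. It is convex and 1-Lipschitz, vanishes up to $\lo$, and is positive above $\lo$. Also $U(\sigma)/\sigma\to1$ as $\sigma\to\infty$. The function $C_s$ is an indifference curve, and $C_s\ge H$.

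\begin{lem}[Equilibrium conditions]\label{lem:char}
A strategy is an equilibrium if and only if its aggregate $H$ is admissible, value $\lo$ bids $\lo$, and every $s>\lo$ uses
\begin{equation}\label{eq:Hs}
H_s(b)=\min\Bigl\{1,\ \inf_{b'\ge b}\frac{C_s(b')-H(b')}{a}\Bigr\}.
\end{equation}
For $s>\lo$, $H_s$ is then continuous, and $H+aH_s\le C_s$ with equality on the support of $H_s$. The lowest point $\ell(s)$ of that support attains the maximum defining $U(s)$. The perceived payoff is $(1-\alpha)^kU(s)$.
\end{lem}

At her lowest bid a buyer expects to lose to every rival who shares her value. This pins down her payoff. Her higher bids are spread just enough to keep her indifferent.

\subsection{A Nonlocal Envelope Formula}
The infimum in \eqref{eq:Hs} looks ahead to higher bids, which makes two bid distributions hard to compare. It is easier to compare surplus functions. Take $\sigma>\lo$ and $x>0$ such that $x^k$ lies in the subdifferential $\partial U(\sigma)$. Let $L(s)=U(\sigma)+x^k(s-\sigma)$ be the supporting line. For $s\le\sigma$ put
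\begin{equation}\label{eq:h}
R(s):=\begin{cases}U(s)/L(s),&L(s)>0,\\+\infty,&L(s)\le0,\end{cases}
\qquad h(s):=\frac xa\bigl(R(s)^{1/k}-1\bigr).
\end{equation}
On this range $U-L$ is nonnegative and nonincreasing, and $L$ is increasing. Hence $R\ge1$, and both $R$ and $h$ are nonincreasing.

\begin{lem}[Envelope formula]\label{lem:env}
In any equilibrium, every such pair $(\sigma,x)$ satisfies
\begin{equation}\label{eq:env}
x\ \ge\ \int_{s<\sigma}\min\{1,h(s)\}\dd G(s).
\end{equation}
Equality holds if $x=H(b)$ for a bid $b$ attaining $U(\sigma)$. In particular, it holds wherever $U$ is differentiable.
\end{lem}

With rational buyers the integrand is replaced by one, and \eqref{eq:env} becomes $U'=G^k$. Under projection, values just below $\sigma$ usually outbid the lowest bid of $\sigma$. They count only fractionally, so surplus accumulates more slowly.

\begin{thm}[Existence and uniqueness]\label{thm:eq}
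{\rm (i)} For every $\alpha\in(0,1)$ there is exactly one symmetric subjective equilibrium.

\noindent{\rm (ii)} Its surplus function $U$ is pointwise nonincreasing in $\alpha$, and $U<V$ on $(\lo,\hi]$.

\noindent{\rm (iii)} Every value above $\lo$ randomizes without atoms, and the highest value loses with positive probability.
\end{thm}

For $m=2$, the beliefs $\widehat G$ are also the conditional laws of a common prior, under which the two values coincide with probability $\alpha$ and are otherwise independent. Part~(i) therefore covers that correlated private-value auction as well, when optimality is required at every value.

\section{Rent Recovery}\label{sec:rev}
\subsection{Ranking the Conventional Formats}
Randomization destroys some surplus, so lower buyer surplus alone does not establish higher receipts. The next result accounts for both effects.

\begin{prop}[Revenue ranking]\label{prop:rank}
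The equilibrium satisfies $0<\Delta_\alpha\le m\int U\dd G<\Delta_0$, so $\Pi^{FPA}>\Pi^{SPA}$. The expected misallocation loss and the difference $m\int U\dd G-\Delta_\alpha$ are each at most $mk(\hi-\lo)\,a\log(1+1/a)$.
\end{prop}

\subsection{Distribution-Free Guarantees}
Let $\Gamma(m,\alpha):=\sup_G\Delta_\alpha/\Delta_0$, where the supremum ranges over all value laws allowed in Section~\ref{sec:model}. For $u\in(0,1]$ define
\[
\gamma(u):=\int_0^1\Bigl(\frac{u}{u+av}\Bigr)^k\dd v,\qquad
c_m:=\int_0^1\frac{1-v}{(1+v/k)^m}\dd v,\qquad
\Theta(u):=\gamma(u)+\frac{c_m}{a}(1-u).
\]

\begin{thm}[Worst-case unrecovered share]\label{thm:free}
{\rm (i)} \emph{Bracket.} For all $m$ and $\alpha$, $\Gamma(m,\alpha)\ge\gamma(1)$. If $(1-\alpha)^{m-1}\le1/2$, then every $G$ satisfies
\begin{equation}\label{eq:guar}
\Delta_\alpha\le m\int_{\lo}^{\hi}G^k(1-G)\,\Theta\Bigl(\frac{1+G}{2}\Bigr)\dd s,
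\end{equation}
and consequently $\Gamma(m,\alpha)\le\max_{u\in[1/2,1]}\Theta(u)$.

\noindent{\rm (ii)} \emph{Small markets.} We have $0.375\le\Gamma(4,\tfrac12)<0.396$. If $m\le4$ and $\alpha\ge2/3$, then $\Gamma(m,\alpha)=\gamma(1)$.

\noindent{\rm (iii)} \emph{Thick markets.} For fixed $\alpha\in(0,1)$, $\Gamma(m,\alpha)=O(m^{-\alpha})$ and
\[
\lim_{m\to\infty}\frac{\log\Gamma(m,\alpha)}{\log m}=-\alpha .
\]
\end{thm}

The condition in part~(i) says that a buyer considers it at least as likely as not that some rival shares her value. The lower bound comes from a market with rare enthusiasts. An enthusiast almost never meets a real competitor, but she bids against imagined ones and keeps only the fraction $\gamma(1)$ of her rent. With two buyers this fraction is $\frac{1-\alpha}{\alpha}\log\frac1{1-\alpha}$.

By part~(iii), first price recovers almost all of the rent in a thick market, uniformly over value laws. Rare enthusiasts are then no longer the worst case, because $\gamma(1)=O(1/m)$. The laws that attain the exponent place most buyers in a tight cluster well above the rest.

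\subsection{Weak Projection}
Let $y(s)=V(s)/G(s)^k$ be the amount by which a rational buyer shades her first-price bid.

\begin{thm}[Square-root law]\label{thm:sqrt}
Fix $m$, and let $G$ have a continuous positive density $g$ on $[\lo,\hi]$. Then
\[
\lim_{\alpha\downarrow0}\frac{\Pi^{FPA}-\Pi^{SPA}}{\sqrt\alpha}
=\frac23\,\E\left[\sqrt{\frac{2\,y(S_{(2)})}{g(S_{(2)})}}\right].
\]
\end{thm}

Raising a bid slightly above its optimum has a quadratic cost, while beating an imagined twin has a benefit of order $\alpha$. Bids therefore spread upward by order $\sqrt\alpha$, and the operator collects that increase. With two buyers and uniform values on an interval of length one, the gain is asymptotic to $\frac{16}{45}\sqrt\alpha$. By comparison, Lu and Zhang's behavioral increment on a fixed partition is $O(\alpha)$, since their rent recursion is a finite composition of maxima of smooth functions of $\alpha$.

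\section{Auction Choice under Projection Beliefs}\label{sec:compare}
\subsection{The Calibrated Economy}
The base economy of Lu and Zhang (2026, Section~6) has $m=4$, $\alpha=1/2$ and truncated lognormal values. They report $\E[S_{(1)}]=\$24.78$ and $\Pi^{SPA}=\$16.84$. Theorem~\ref{thm:free}(ii) gives
\[
\Pi^{FPA}\ \ge\ 0.604\,\E[S_{(1)}]+0.396\,\Pi^{SPA}\ >\ \$21.60,
\]
even after allowing for rounding in the two inputs. No other feature of their fitted law is used.

\begin{table}[ht]\centering
\caption{Receipts under projection beliefs ($m=4$, $\alpha=1/2$)}\label{tab}
\begin{tabular}{lrl}\toprule
Design & Receipts (\$) & Source\\\midrule
Second price & 16.84 & Lu and Zhang\\
Ten equal-probability bands & 20.91 & Lu and Zhang\\
First price & at least 21.60 & Theorem~\ref{thm:free}\\
Ten bands, finer upper tail & 22.19 & Lu and Zhang\\
Ten equal-dollar bands & 22.24 & Lu and Zhang\\\bottomrule
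\end{tabular}
\end{table}

Table~\ref{tab} ranks first price above the base design. Because the first-price entry is a lower bound, it leaves the last two comparisons open.

\subsection{Resolution and Equilibrium Selection}
An \emph{$n$-band rule} asks each buyer which of $n$ intervals contains her value. It must give every truthful value nonnegative utility against every profile of rival reports. We evaluate it at truthful reporting.

\begin{cor}[Bands needed to match first price]\label{cor:bands}
Let $m\ge3$ and $(1-\alpha)^{m-1}\le1/2$. Suppose $G$ has a density with $0<\underline g\le g\le\bar g$. First price earns strictly more than every $n$-band rule with
\[
n\le\frac{\alpha}{1-\alpha}\cdot\frac{\underline g}{3\bar g}\,(m-2).
\]
\end{cor}

Under these conditions the number of bands must grow at least linearly with the number of buyers, wherever the boundaries are placed.

At the other extreme, Proposition~3(i) of Lu and Zhang extracts all surplus with exact reports in $[\lo,\hi]$. The highest report wins and is charged in full, unless all reports equal some $s$. In that event the winner receives the discount $m\,a^{-k}U_G(s)$, where $U_G(s):=\max_b(s-b)G(b)^k$. Truthful reporting is an equilibrium with perceived payoff $(1-\alpha)^kU_G(s)$.

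\begin{cor}[A second equilibrium of exact matching]\label{cor:match}
The strategy of Theorem~\ref{thm:eq} is also a subjective equilibrium of the exact-matching mechanism, with receipts $\Pi^{FPA}<\E[S_{(1)}]$. Every value above $\lo$ perceives a strictly higher payoff in it than in the truthful equilibrium.
\end{cor}

\section{Managerial Implications and Conclusion}\label{sec:end}
\textit{Use first price as the default comparison.} It turns projection into receipts without subsidies, and its rules depend on neither $\alpha$ nor $G$. Where the bound of Theorem~\ref{thm:free}(i) applies, an operator can evaluate it from $m$, $\alpha$ and two expected order statistics.

\textit{Do not dismiss a small bias.} With a continuous positive density, the revenue effect of weak projection is of order $\sqrt\alpha$ and dominates its efficiency cost.

\textit{Check which equilibrium a forecast assumes.} Exact matching earns more than first price at truthful reporting. It also has an equilibrium that buyers prefer and in which the discount is almost never paid.

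The analysis covers symmetric equilibria, a common projection intensity, continuous bids and no reserve. We have not shown that receipts are monotone in $\alpha$, and $\Gamma(m,\alpha)$ is not determined exactly for general parameters. The dollar comparison takes Lu and Zhang's scenario as given and is not evidence that actual buyers hold these beliefs.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Barles G, Souganidis PE (1991) Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Analysis} 4(3):271--283.

Breitmoser Y (2019) Knowing me, imagining you: Projection and overbidding in auctions. \emph{Games and Economic Behavior} 113:423--447.

Fang H, Morris S (2006) Multidimensional private value auctions. \emph{Journal of Economic Theory} 126(1):1--30.

Gagnon-Bartsch T, Pagnozzi M, Rosato A (2021) Projection of private values in auctions. \emph{American Economic Review} 111(10):3256--3298.

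Govindan S, Wilson R (2010) Existence of equilibria in private-value auctions. Working paper.

Krasnosel'skii MA (1964) \emph{Positive Solutions of Operator Equations} (Noordhoff, Groningen).

Lu L, Zhang C (2026) Payment design under belief disagreement: Rent placement, bid resolution, and auction choice. arXiv:2610.05650.

Maskin E, Riley J (2003) Uniqueness of equilibrium in sealed high-bid auctions. \emph{Games and Economic Behavior} 45:395--409.

McAdams D (2007) Uniqueness in symmetric first-price auctions with affiliation. \emph{Journal of Economic Theory} 136(1):144--166.

Milgrom PR, Weber RJ (1982) A theory of auctions and competitive bidding. \emph{Econometrica} 50(5):1089--1122.

Tanaka H (1979) Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Mathematical Journal} 9(1):163--177.
\par\endgroup

\appendix
\section{Technical Proofs of Main Results}

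\subsubsection*{Proof of Lemma~\ref{lem:char}.}
\emph{Step 1 (no overbidding and no atoms).} Take an equilibrium. For $H_s$-almost every $b$ we have $H_s(b)>0$, so $b$ wins with perceived probability at least $(\alpha H_s(b))^k/m>0$. Such a bid cannot exceed $s$. Hence $H_s(s)=1$ and $H\ge G$.

Every $s>\lo$ can therefore earn a positive payoff, and her optimal bids lie below $s$. At an atom of $H_s$ she would tie for the highest bid with positive perceived probability, and a slightly higher bid would be strictly better. So $H_s$ is continuous for $s>\lo$, and $H$ is continuous.

\emph{Step 2 (payoffs).} For $s>\lo$, the payoff from $b$ is the continuous function
\[
(1-\alpha)^k(s-b)\bigl[H(b)+aH_s(b)\bigr]^k .
\]
It is maximal throughout the support of $H_s$. Define $U$ and $C_s$ by \eqref{eq:UC}. The maximal payoff is at least $(1-\alpha)^kU(s)$. It is also at most that amount, because $H_s(\ell(s))=0$. Thus $\ell(s)$ attains $U(s)$, and $H+aH_s\le C_s$ with equality on the support.

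Since $H_s$ is nondecreasing, it is at most the right side of \eqref{eq:Hs}. If $H_s(b)<1$, the first support point $b'\ge b$ has $H_s(b)=H_s(b')=[C_s(b')-H(b')]/a$. This proves \eqref{eq:Hs}.

\emph{Step 3 (the lowest value).} Suppose $H(\lo)>0$. Continuity gives $U(\lo)>0$, so $H(\ell(s))^k\ge U(\lo)/\hi$ for all $s>\lo$. The rank $H(B)$ of a bid $B\sim H$ is then bounded away from zero. This is impossible, because that rank is uniform. Hence $H$ is admissible and $U(\lo)=0$.

If value $\lo$ bid below $\lo$ with positive probability, she could earn a positive payoff. Steps~1 and~2 would then apply to her and give $U(\lo)>0$. So she bids $\lo$.

\emph{Step 4 (regularity of the formula).} Now let $H$ be any admissible function, and define $H_s$ by \eqref{eq:Hs} for $s>\lo$. It is nonnegative and nondecreasing, and it equals one from $s$ on. It vanishes up to a bid attaining $U(s)$, and such a bid exceeds $\lo$. For $b_1<b_2$,
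\begin{equation}\label{eq:split}
H_s(b_1)=\min\Bigl\{H_s(b_2),\ \min_{[b_1,b_2]}(C_s-H)/a\Bigr\}.
\end{equation}
Put $\bar C=\min\{1+a,C_s\}$, so that $H+aH_s\le\bar C$. If $H_s(b_1)<H_s(b_2)$, then \eqref{eq:split} gives $b'\in[b_1,b_2]$ with $H(b')+aH_s(b_1)=\bar C(b')$. It follows that $a[H_s(b_2)-H_s(b_1)]\le\bar C(b_2)-\bar C(b')$. Since $C_s'=C_s^m/(kU(s))$ and $U\ge U_G$,
\begin{equation}\label{eq:lip}
H_s(b_2)-H_s(b_1)\le\frac{(1+a)^m}{ak\,U_G(s)}\,(b_2-b_1).
\end{equation}
So $H_s$ is a continuous distribution function. By \eqref{eq:split}, it is constant near any point where $H+aH_s<C_s$.

\emph{Step 5 (sufficiency).} Suppose in addition that $H=\int H_s\dd G$. Step~4 shows that every bid of $s>\lo$ earns at most $(1-\alpha)^kU(s)$, with equality on the support of $H_s$. Value $\lo$ expects no bids below $\lo$, so bidding $\lo$ is optimal for her. \qed

\subsubsection*{Proof of Lemma~\ref{lem:env}.}
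\emph{Step 1 (the inequality).} Since $0<x\le1$, there is a bid $b_0$ with $H(b_0)=x$. Fix a value $s\in(\lo,\sigma)$. Take $b'$ with $b_0\le b'<s$, and put $x'=H(b')\ge x$. Then
\[
0<(s-b')x'^k=(\sigma-b')x'^k-(\sigma-s)x'^k\le U(\sigma)-(\sigma-s)x^k=L(s).
\]
Thus $C_s(b')\ge x'R(s)^{1/k}$, and $C_s(b')-x'\ge x\,(R(s)^{1/k}-1)$. For $b'\ge s$ we have $C_s(b')=\infty$. Formula \eqref{eq:Hs} now gives $H_s(b_0)\ge\min\{1,h(s)\}$. Integrating over $s<\sigma$ yields \eqref{eq:env}.

\emph{Step 2 (equality).} Let $b$ attain $U(\sigma)$ and let $x=H(b)$, so that $L(s)=x^k(s-b)$. Suppose some $s>\sigma$ had $\ell(s)<b$. Adding the optimality inequalities of $\ell(s)$ for $s$ and of $b$ for $\sigma$ gives $H(\ell(s))\ge H(b)>0$. The cheaper bid $\ell(s)$ would then be strictly better for $\sigma$, a contradiction. Hence $H_s(b)=0$ for $s>\sigma$.

For $s\in(\lo,\sigma)$, Lemma~\ref{lem:char} gives $H_s(b)\le\min\{1,[C_s(b)-x]/a\}=\min\{1,h(s)\}$. Integration gives the reverse of \eqref{eq:env}. \qed

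\subsubsection*{Proof of Theorem~\ref{thm:eq}.}
\emph{Step 1 (existence).} For admissible $H$, let $\mathcal T H=\int H_s\dd G$ with $H_s$ from \eqref{eq:Hs}. By Step~4 of the proof of Lemma~\ref{lem:char}, $\mathcal TH$ is admissible. By \eqref{eq:lip}, it has modulus of continuity
\[
\omega(\delta)=\int\min\Bigl\{1,\frac{(1+a)^m\delta}{ak\,U_G(s)}\Bigr\}\dd G(s),
\]
which tends to zero with $\delta$ and does not depend on $H$. The admissible functions with this modulus form a convex, uniformly compact set. It contains $\mathcal TG$, and $\mathcal T$ maps it into itself.

Let $H^n\to H$ uniformly, and fix $s>\lo$. Then $U^n(s)\to U(s)>0$, so $\min\{1,(C^n_s-H^n)/a\}$ converges uniformly in $b$. Hence $H_s^n\to H_s$ uniformly. Dominated convergence makes $\mathcal T$ continuous. Schauder's theorem supplies a fixed point, which is an equilibrium by Lemma~\ref{lem:char}.

\emph{Step 2 (comparison).} Let $U$ come from any equilibrium at $a$, and $\widetilde U$ from any equilibrium at $\tilde a\ge a$. We claim $\widetilde U\le U$. Fix $\epsilon>0$ and suppose
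\[
t^k:=\sup_{\sigma\ge\lo}\frac{\widetilde U(\sigma)}{U(\sigma+\epsilon)}>1 .
\]
The ratio is continuous, vanishes at $\lo$, and tends to one at infinity. So the supremum is attained at some $\sigma>\lo$. Let $\tilde b$ attain $\widetilde U(\sigma)$ and put $\tilde x=\widetilde H(\tilde b)$. Write $\widetilde L,\widetilde R$ for the objects of \eqref{eq:h} at $(\sigma,\tilde x)$.

We have $U(s+\epsilon)\ge\widetilde U(s)/t^k\ge\widetilde L(s)/t^k$ for all $s$, with equality at $\sigma$. Therefore $x=\tilde x/t$ satisfies $x^k\in\partial U(\sigma+\epsilon)$, and the supporting line obeys $L(s+\epsilon)=\widetilde L(s)/t^k$. For $s<\sigma$ it follows that $R(s)\ge R(s+\epsilon)\ge\widetilde R(s)$. Apply \eqref{eq:env} to $U$ at $(\sigma+\epsilon,x)$ and multiply by $t$:
\[
\tilde x\ \ge\int_{s<\sigma}\min\Bigl\{t,\frac{\tilde x}{\tilde a}(\widetilde R^{1/k}-1)\Bigr\}\dd G
\ >\int_{s<\sigma}\min\Bigl\{1,\frac{\tilde x}{\tilde a}(\widetilde R^{1/k}-1)\Bigr\}\dd G\ =\ \tilde x .
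\]
The strict inequality holds because $\widetilde R=\infty$ on $[\lo,\tilde b]$ and $\lo<\tilde b<\sigma$. The last step is the equality case of Lemma~\ref{lem:env}. This contradiction shows $\widetilde U(\sigma)\le U(\sigma+\epsilon)$ for all $\sigma$. Let $\epsilon\downarrow0$.

Thus $U$ is nonincreasing in $\alpha$, and all equilibria at one $\alpha$ share the same $U$.

\emph{Step 3 (uniqueness of strategies).} Two equilibria at the same $\alpha$ now have the same curves $C_s$. Put $D_s=\widetilde H_s-H_s$ and $D=\int D_s\dd G$. For $s>\lo$, Lemma~\ref{lem:char} shows that $D+aD_s$ is nonnegative on the support of $\widetilde H_s$ and nonpositive on the support of $H_s$.

Let $Q=D^2+a\int D_s^2\dd G$. The chain rule for continuous functions of bounded variation and Fubini's theorem give, for $b\le\hi$,
\[
Q(\hi)-Q(b)=2\int\!\!\int_b^{\hi}(D+aD_s)\dd D_s\dd G(s)\ \ge\ 0 .
\]
Since $Q(\hi)=0$ and $Q\ge0$, we get $D\equiv0$. Formula \eqref{eq:Hs} then gives $\widetilde H_s=H_s$ for every $s>\lo$.

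\emph{Step 4 (surplus and allocation).} Define $X(s):=H(\ell(s))$. Because $\ell(s)$ attains $U(s)$, we have $X(s)^k\in\partial U(s)$. In the equality case of \eqref{eq:env}, $h(s)\to0$ as $s\uparrow\sigma$. Since $G$ has full support, we obtain
\begin{equation}\label{eq:X}
X\text{ is nondecreasing},\qquad U(s)=\int_{\lo}^sX(t)^k\dd t,\qquad 0<X<G\ \text{ on }(\lo,\hi].
\end{equation}
Hence $U<V$ on $(\lo,\hi]$.

Atomlessness is part of Lemma~\ref{lem:char}. By \eqref{eq:X}, each $s>\lo$ submits, with positive probability, a bid $b$ with $H(b)<G(s)$. A positive mass of lower values bids above any such $b$. So she loses with positive probability even when every rival has a lower value. \qed

\subsubsection*{Proof of Proposition~\ref{prop:rank}.}
In terms of quantile functions,
\[
\Delta_\alpha=m\int_0^1\bigl[G^{-1}(x)-H^{-1}(x)\bigr]x^k\dd x\le m\int_0^1U\bigl(G^{-1}(x)\bigr)\dd x=m\int U\dd G .
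\]
The right side is below $\Delta_0$ by Theorem~\ref{thm:eq}(ii).

Let $(S,B)$ be one buyer's value and bid. By Lemma~\ref{lem:char}, total objective buyer surplus is
\begin{equation}\label{eq:W}
W:=m\,\E\bigl[(S-B)H(B)^k\bigr]=m\,\E\Bigl[U(S)\Bigl(\frac{H(B)}{H(B)+aH_S(B)}\Bigr)^k\Bigr]>0 .
\end{equation}
The misallocation loss is $\Delta_\alpha-W\ge0$. Since $H(B)$ is uniform and $U(S)\le\hi-\lo$,
\[
m\int U\dd G-W\le m(\hi-\lo)\int_0^1\frac{ka}{x+a}\dd x=mk(\hi-\lo)\,a\log(1+1/a).
\]
The left side is the sum of the two nonnegative quantities in the statement. \qed

\subsubsection*{Proof of Theorem~\ref{thm:free}.}
We use two facts repeatedly. First, $\Delta_\alpha=\int_{\lo}^{\hi}(H^m-G^m)\dd b$. Second, for fixed $s$ the substitution $z=C_s(b)$ gives
\begin{equation}\label{eq:sub}
\mathrm db=U(s)\,kz^{-m}\dd z,\qquad H_s(b)\le\min\{1,[z-H(b)]/a\}.
\end{equation}

\emph{Step 1 (the constants).} Let $F(w)=\int_0^w(1+v)^{-k}\dd v$. Then $\gamma(u)=(u/a)F(a/u)$. The function $\gamma$ is increasing by its definition, and concave as the perspective of the concave $F$. For $v\in[0,1]$ we have $m\log(1+v/k)\ge mv/(k+v)\ge v$, so $c_m\le\int_0^1(1-v)e^{-v}\dd v=1/e$. If $(1-\alpha)^k\le1/2$, then for $u\in(0,1]$,
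\begin{equation}\label{eq:mono}
\frac{ak\,\gamma(u)}{u}\ge k\int_0^a(1+v)^{-m}\dd v=1-(1-\alpha)^k\ge c_m .
\end{equation}

\emph{Step 2 (charging the shortfall to values).} Put $Y_s(b)=\int_{t\le s}H_t(b)\dd G(t)$. As $s$ runs from $b$ to $\hi$, it rises continuously from $G(b)$ to $H(b)$. The chain rule and Fubini's theorem give
\[
\Delta_\alpha=m\int J(s)\dd G(s),\qquad J(s):=\int_{\ell(s)}^sY_s(b)^kH_s(b)\dd b .
\]
Define $f(u,z)=u^k\min\{1,(z-u)_+/a\}$. For $b\in(\ell(s),s)$, the number $w=\min\{H(b),G(s)\}$ lies in $[X(s),G(s)]$ and is at least $Y_s(b)$. By \eqref{eq:sub},
\[
Y_s(b)^kH_s(b)\le f(w,z)\le f(G(s),z)+\int_{X(s)}^{G(s)}\bigl(-\partial_uf(u,z)\bigr)_+\dd u .
\]
Writing $f(u,z)=u^k\int_0^1\mathbf 1(z>u+av)\dd v$ shows that $\int_0^\infty kz^{-m}f(u,z)\dd z=\gamma(u)$.

The derivative $\partial_uf$ can be negative only for $u<z<u+a$. There $-\partial_uf=u^{k-1}[u-k(z-u)]/a$. The substitution $z=u(1+v/k)$ then gives $\int_0^\infty kz^{-m}(-\partial_uf)_+\dd z\le c_m/a$. Therefore
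\begin{equation}\label{eq:J}
J(s)\le U(s)\Bigl[\gamma(G(s))+\frac{c_m}a\bigl(G(s)-X(s)\bigr)\Bigr].
\end{equation}

\emph{Step 3 (removing the equilibrium from the bound).} Assume $(1-\alpha)^k\le1/2$ and let $u=G(s)$. Define $p(\xi)=\xi^k[\gamma(u)+(c_m/a)(u-\xi)]$ on $[0,u]$. Its derivative is at least $\xi^{k-1}[k\gamma(u)-c_mu/a]$, which is nonnegative by \eqref{eq:mono}. From \eqref{eq:J} and \eqref{eq:X},
\[
J(s)\le\int_{\lo}^sp(X(t))\dd t\le\int_{\lo}^sp(G(t))\dd t .
\]
Integrating over $s$ and exchanging the order of integration gives
\[
\Delta_\alpha\le m\int_{\lo}^{\hi}G(t)^k\int_{G(t)}^1\Bigl[\gamma(u)+\frac{c_m}{a}\bigl(u-G(t)\bigr)\Bigr]\dd u\dd t .
\]
Jensen's inequality bounds the inner integral by $(1-G(t))\,\Theta\bigl((1+G(t))/2\bigr)$. This is \eqref{eq:guar}.

\emph{Step 4 (rare enthusiasts).} In \eqref{eq:W}, $H(B)\ge X(S)$, and $H_S(B)$ is uniform given $S$. Hence $\Delta_\alpha\ge m\int U\,\gamma(X)\dd G$.

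For small $q>0$, take $G$ with support $[1,2+q^2]$, $G(1+q^2)=1-q$ and $G(2)=1-q+q^2$. Every $s\ge2$ has $U(s)\ge U_G(s)\ge(1-q^2)(1-q)^k$ and $X(s)^k\ge U(s)/(1+q^2)$. Both lower bounds tend to one as $q\to0$. Thus $\Delta_\alpha\ge m(q-q^2)[\gamma(1)-o(1)]$, whereas $\Delta_0\le m(q+q^2)$. This completes part~(i).

\emph{Step 5 (small markets).} At $m=4$ and $a=1$,
\[
\gamma(u)=\frac u2-\frac{u^3}{2(1+u)^2},\qquad c_4=\frac{11}{32},\qquad
\Theta\bigl(\tfrac35\bigr)=\frac{253}{640},\qquad\Theta'\bigl(\tfrac35\bigr)=-\frac1{512}.
\]
So $\gamma(1)=3/8$. Concavity gives $\Theta\le253/640+1/5120<0.396$ on $[1/2,1]$.

In general $a\gamma'(1)=F(a)-aF'(a)$, which increases with $a$. At $a=2$ it equals $\log3-2/3$, $4/9$ and $10/27$ for $m=2,3,4$. Each exceeds $1/e\ge c_m$. For $m\le4$ and $\alpha\ge2/3$, the concave $\Theta$ is therefore maximal at one, where it equals $\gamma(1)$. This proves part~(ii).

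\emph{Step 6 (thick markets: upper bound).} Fix $\eta\in(0,1)$. At a bid $b\in[\lo,\hi]$ write $x=H(b)$ and $G=G(b)$, and put
\[
N(b)=\int_{s>b}\bigl(H_s(b)-\eta x\bigr)_+\dd G(s),\qquad x_1=\frac{G}{1-\eta(1-G)} .
\]
Then $x\le G+\eta x(1-G)+N$, so $x\le x_1+N/(1-\eta)$. Convexity of $v\mapsto v^m$ and of $v\mapsto(1-\eta v)^{-m}$ gives
\begin{equation}\label{eq:two}
x^m-G^m\le(x_1^m-G^m)+\frac{m\,x^kN}{1-\eta}\le\frac{G^k(1-G)}{(1-\eta)^m}+\frac{m\,x^kN}{1-\eta}.
\end{equation}
For $s>b$, \eqref{eq:sub} and maximization over $x$ give
\[
x^k\bigl(H_s(b)-\eta x\bigr)_+\le\frac{x^k\bigl(z-(1+a\eta)x\bigr)_+}{a}\le\frac{z^m}{ak\,(1+a\eta)^k}.
\]
Use this bound for $z\le1+a$, and the bound one for $z>1+a$. The integral of the left side over $b<s$ is then at most
\[
U(s)\Bigl[\frac{1}{\alpha(1+a\eta)^k}+\frac1{(1+a)^k}\Bigr]\le\frac{2V(s)}{\alpha(1+a\eta)^k}.
\]
Integrating \eqref{eq:two} and using \eqref{eq:short}, we obtain
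\[
\Gamma(m,\alpha)\le\frac{1}{m(1-\eta)^m}+\frac{2}{\alpha(1-\eta)(1+a\eta)^k}.
\]
At $\eta=(1-\alpha)(\log m)/m$, the right side is $(1+2/\alpha+o(1))\,m^{-\alpha}$.

\emph{Step 7 (thick markets: lower bound).} Fix $\rho\in(0,1/2)$ and let $k$ be large. Constants in this step may depend on $\alpha$ and $\rho$. Set $s_0=2-1/k$ and $\hi=2-\rho^k/k$, and define $G$ by
\[
G(s)^k=\rho^k\,\frac{s-1}{s_0-1}\ \text{ on }[1,s_0],\qquad
G(s)^k=\frac{\rho^k}{k(2-s)}\ \text{ on }[s_0,\hi].
\]
With $K=1+\log(1/\rho)$ we have $V(\hi)\le K\rho^k$, so $\Delta_0\le mK\rho^k$. A bid at the midpoint of $[1,s_0]$ shows that $U_G(s_0)\ge\rho^k/8$. Hence $\rho^k/8\le U\le K\rho^k$ on $[s_0,\hi]$. For $s_0\le b<s\le\hi$ it follows that
\begin{equation}\label{eq:Cb}
C_s(b)\ge(k/8)^{1/k}G(b),\qquad\text{and}\qquad
C_s(b)\le(2Kk)^{1/k}G(b)\ \text{ if }s\ge\frac{b+2}2 .
\end{equation}

We first bound $H$ from above on $[s_0,\hi]$. Values below $(b+2)/2$ have mass at most $2^{1/k}G(b)$. Applying the second part of \eqref{eq:Cb} to the remaining values gives
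\[
H(b)\le2^{1/k}G(b)+\bigl((2Kk)^{1/k}G(b)-H(b)\bigr)_+/a .
\]
With $\epsilon_k=(\log k)/k$, this implies
\[
H(b)\le G(b)\bigl[\alpha2^{1/k}+(1-\alpha)(2Kk)^{1/k}\bigr]=G(b)\bigl[1+(1-\alpha)\epsilon_k+O(1/k)\bigr].
\]

We now bound $H$ from below. For $s_0\le b\le b'<s$ and large $k$, the last display and the first part of \eqref{eq:Cb} give
\[
C_s(b')-H(b')\ge G(b')[\alpha\epsilon_k-O(1/k)]\ge G(b)[\alpha\epsilon_k-O(1/k)].
\]
By \eqref{eq:Hs}, every $s>b$ has $H_s(b)\ge G(b)[(1-\alpha)\epsilon_k-O(1/k)]$. Wherever $\rho\le G(b)\le2\rho$, we conclude that
\[
H(b)\ge G(b)\bigl[1+\tau\epsilon_k-O(1/k)\bigr],\qquad\tau:=(1-2\rho)(1-\alpha).
\]
On this set $H^m-G^m\ge c\,k^\tau G^m$ for some constant $c>0$ and all large $k$. The integral of $G^m$ over the set is at least $\rho^{k+1}\log2$. Therefore $\Delta_\alpha/\Delta_0$ is at least a positive constant times $m^{\tau-1}$, and $\liminf_m\log\Gamma(m,\alpha)/\log m\ge\tau-1$. Letting $\rho\downarrow0$ completes part~(iii). \qed

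\subsubsection*{Proof of Theorem~\ref{thm:sqrt}.}
Let $\underline g=\min g$, $d=\hi-\lo$ and $Z_a=(V-U)/\sqrt a\ge0$. Extend $V$ to the real line by its defining integral.

\emph{Step 1 (an a priori bound).} Put $K^2=2^{m}d/\underline g$ and $\delta=K\sqrt a$. Take $a$ so small that $a\le\underline g\delta$. We claim $U(s)\ge V(s-\delta)$ for all $s$, which implies
\begin{equation}\label{eq:apriori}
0\le Z_a\le KG^k .
\end{equation}
Otherwise $V(\sigma-\delta)/U(\sigma)$ has a maximum $t^k>1$ at some $\sigma>\lo+\delta$, since the ratio vanishes near $\lo$ and tends to one at infinity. Let $r=\min\{\sigma-\delta,\hi\}$, and let $L_V$ be the tangent to $V$ at $r$. It is also the tangent at $\sigma-\delta$. Then $x=G(r)/t$ has $x^k\in\partial U(\sigma)$, with supporting line $L(s)=L_V(s-\delta)/t^k$. Where this line is positive, $R(s)\ge V(s-\delta)/L_V(s-\delta)$.

Take $s\le r$ with $L_V(s-\delta)>0$. Then $r-\delta>\lo$, so $G(r)\ge\underline g\delta\ge a$. Moreover $L_V(s-\delta)\le V(r)\le d\,G(r)^k$, and
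\[
V(s-\delta)-L_V(s-\delta)\ge\int_{r-\delta}^r\bigl[G(r)^k-G(v)^k\bigr]\dd v\ge G(r)^{k-1}\underline g\,\delta^2/2 .
\]
Hence $R(s)\ge1+2^ka/G(r)\ge(1+a/G(r))^k$, which gives $h(s)\ge1/t$.

At every other $s\le r$ we have $h(s)=\infty$, and this includes all $s$ near $\lo$. The right side of \eqref{eq:env} therefore exceeds $G(r)/t=x$. This contradiction proves the claim.

\emph{Step 2 (test functions).} Define
\[
\Phi(s)=\frac23\int_{\lo}^skG^{k-1}\sqrt{2yg}\dd t,\qquad
\psi_\pm(s)=\Phi(s)\pm\frac{\eta}{\hi-s},\quad\eta>0 .
\]
We show that $\psi_-\le Z_a\le\psi_+$ on $[\lo,\hi)$ for all small $a$. Suppose one of these inequalities fails along a sequence $a\to0$. Write $\psi$ for the corresponding function, and let $\sigma_a$ be a point of largest violation.

By \eqref{eq:apriori}, the number $\eta/(\hi-\sigma_a)$ is below $KG(\sigma_a)^k$ in the upper case and below $\Phi(\sigma_a)$ in the lower case. So $\sigma_a$ stays away from both endpoints. Pass to a subsequence with $\sigma_a\to\sigma\in(\lo,\hi)$.

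Put $\varphi_a=V-\sqrt a\,\psi$ and $x_a^k=\varphi_a'(\sigma_a)$. In the upper case, $U-\varphi_a$ has a minimum at $\sigma_a$, so $x_a^k\in\partial U(\sigma_a)$. In the lower case it has a maximum, so the convex $U$ is differentiable there with derivative $x_a^k$. Lemma~\ref{lem:env} at $(\sigma_a,x_a)$ gives
\begin{equation}\label{eq:lag}
G(\sigma_a)-x_a\le\int_{s<\sigma_a}(1-h(s))_+\dd G(s),
\end{equation}
with equality in the lower case.

\emph{Step 3 (expansion).} In this step $G$, $g$ and $y$ are evaluated at $\sigma$. The left side of \eqref{eq:lag} equals $\sqrt a\,[\psi'(\sigma)/(kG^{k-1})+o(1)]$.

Let $s=\sigma_a-v\sqrt a$. Near $\sigma$, $V$ is $C^2$ and $\psi$ is $C^1$. Hence, uniformly for bounded $v\ge0$,
\[
\varphi_a(s)-\varphi_a(\sigma_a)-x_a^k(s-\sigma_a)=a\bigl[kG^{k-1}g\,v^2/2+o(1)\bigr].
\]
The gap $U(s)-L(s)$ is at least this quantity in the upper case, and at most this quantity in the lower case. By \eqref{eq:apriori}, $L(s)\to V(\sigma)$. Also $x_a\to G$. So $h(s)\ge gv^2/(2y)+o(1)$ in the upper case, and $h(s)\le gv^2/(2y)+o(1)$ in the lower case.

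In the upper case, monotonicity of $h$ confines the integral in \eqref{eq:lag} to bounded $v$. In the lower case we may discard the remaining values of $v$. Since
\[
g\int_0^\infty\Bigl(1-\frac{gv^2}{2y}\Bigr)_+\dd v=\frac23\sqrt{2yg},
\]
dividing \eqref{eq:lag} by $\sqrt a$ and taking limits gives $\psi_+'(\sigma)\le\Phi'(\sigma)$ in the upper case and $\psi_-'(\sigma)\ge\Phi'(\sigma)$ in the lower case. Both are false. As $\eta$ is arbitrary, $Z_a\to\Phi$ pointwise on $[\lo,\hi)$.

\emph{Step 4 (receipts).} Proposition~\ref{prop:rank} and bounded convergence give
\[
\frac{\Pi^{FPA}-\Pi^{SPA}}{\sqrt a}=m\int Z_a\dd G+o(1)\ \longrightarrow\ m\int_{\lo}^{\hi}(1-G)\,\Phi'\dd s .
\]
The density of $S_{(2)}$ is $mk(1-G)G^{k-1}g$, and $a/\alpha\to1$. The stated limit follows. \qed

\subsubsection*{Proof of Corollary~\ref{cor:bands}.}
Participation bounds each buyer's payment by her band's floor times her allocation probability. Receipts are therefore at most the floor of the band containing $S_{(1)}$. The density of $S_{(1)}$ is at most $m\bar g$, so $S_{(1)}$ lies within $t$ of that floor with probability at most $nm\bar gt$. Every $n$-band rule thus falls short of $\E[S_{(1)}]$ by at least $1/(2nm\bar g)$.

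For first price, insert $\gamma\le\gamma(1)\le1/(a(m-2))$, $c_m\le1/e$ and $\mathrm ds\le\mathrm dG/\underline g$ into \eqref{eq:guar}:
\[
\Delta_\alpha\le\frac1{a\underline g}\Bigl[\frac1{(m-2)(m+1)}+\frac{1}{e(m+1)(m+2)}\Bigr]<\frac{3}{2a\underline g\,m(m-2)} .
\]
Under the stated bound on $n$, the last expression is at most $1/(2nm\bar g)$. \qed

\subsubsection*{Proof of Corollary~\ref{cor:match}.}
All equilibrium bids lie in $[\lo,\hi]$, so they are available reports. A value $s>\lo$ perceives atomless rival reports. She expects no discount after any report and faces her first-price payoffs. Value $\lo$ perceives an atom only at $\lo$, where the discount is zero. The strategy is therefore an equilibrium, with receipts $\Pi^{FPA}$. These are below $\E[S_{(1)}]$ by Proposition~\ref{prop:rank}.

Fix $b\in(\lo,\hi)$. Values $s$ slightly above $b$ have $\ell(s)\le s-U(s)<b$, and hence $H_s(b)>0$. So $H(b)>G(b)$. For $s>\lo$, any bid attaining $U_G(s)$ lies in $(\lo,\hi)$. It follows that $U(s)>U_G(s)$, and Lemma~\ref{lem:char} gives the payoff comparison. \qed

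\end{document}
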